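# Undirected Nearest-Neighbor Graphs Determine the Density and the Metric of an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods replace a data set by its undirected $k$-nearest-neighbor graph. Suppose the data have density $p$ on a $d$-dimensional manifold with metric $g$. The hop distances and the Laplacian of the unweighted graph then have limits that depend only on the product $p^{2/d}g$. Existing methods that separate the two factors use edge directions, a Euclidean domain and polynomially large $k$. We prove that none of these is needed. On any closed manifold of dimension $d\ge2$, a polynomial-time algorithm recovers the density at every sample point, and every geodesic distance, from the unweighted undirected graph. The result holds for both the union and the mutual graph when $C_d\log n\le k\le n^{1/(4d)}$. The information comes from sampling noise: a cubic correlation between the degrees of nearby vertices is proportional to $\nabla\log p$. A multiscale averaging scheme extracts this weak signal, although its weights are computed from the same graph.

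## 1 Introduction

Nearest-neighbor graphs underlie spectral clustering, label propagation and manifold learning. Each point selects its $k$ nearest neighbors, and the relation is usually symmetrized. The *union* graph keeps an edge if either endpoint selects it, and the *mutual* graph keeps it if both do.

Von Luxburg and Alamgir (2013) asked whether an unweighted neighbor graph determines the sampling density. They, and later Hashimoto et al. (2015), gave estimators for the *directed* graph when $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. These estimators exploit the tendency of edges to point toward denser regions.

Symmetrization removes that drift. Almost every degree is $(1+o(1))k$. Hop distances converge to distances in the metric $\tilde g=p^{2/d}g$ (Alamgir and von Luxburg, 2012), and the graph Laplacian converges to the Laplacian of $\tilde g$ (Calder and García Trillos, 2022). None of these limits distinguishes a sample from $p$ on $(M,g)$ from a uniform sample on $(M,\tilde g)$. Two questions follow: **(i)** does the undirected graph retain the density at all, and **(ii)** can it be recovered at logarithmic degree, where local noise is polynomially larger than the effect of a density gradient?

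We answer both affirmatively.

**Our Contributions**

| Work | Observation | Degree | Setting |
|---|---|---|---|
| von Luxburg and Alamgir (2013) | Directed graph | $k\gg n^{\frac2{d+2}}(\log n)^{\frac d{d+2}}$ | Euclidean; full proof for $d=1$ |
| Hashimoto et al. (2015) | Directed graph | Same | Euclidean; assumes an equicontinuous stationary law |
| Arias-Castro (2017) | Directed graph and local distance comparisons | $k\gg\sqrt{n\log n}$ | Euclidean |
| **Theorem 10** | **Undirected graph** | $C_d\log n\le k\le n^{1/(4d)}$ | **Unknown closed manifold, $d\ge2$** |

- **A signal that survives symmetrization.** Let $A(u)$ be the normalized deviation of the degree of $u$ from $k$. At suitable distances, the mean of $A(a)^2A(b)-A(a)A(b)^2$ is, to first order, a nonzero multiple of the derivative of $\log p$ from $a$ toward $b$ (Theorem 5).
- **Averaging without coordinates.** We combine these local statistics across scales, with bias and fluctuations smaller than the signal (Theorem 9).
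- **Recovery of density and metric.** We obtain uniformly consistent estimates of both (Theorem 10). In particular, the graph distinguishes $(M,g,p)$ from $(M,\tilde g,1)$ whenever $p$ is not constant.

## 2 Related Work

**Recovery from Neighbor Graphs.** Besides the works in the table, Terada and von Luxburg (2014) study ordinal embedding of the directed graph, and Cucuringu and Woodworth (2015) embed it by synchronizing local patches. Von Luxburg and Alamgir (2013) also sketch, without proof, how directions might be restored by ranking common neighbors. Our estimator does not restore them. Huang et al. (2025) reconstruct Riemannian metrics from random geometric graphs. There the connection probability is a function of distance alone, so the ambiguity between $p$ and $g$ does not arise.

**Distance Estimation and Multiscale Methods.** Hop counts and common neighbors are established tools for estimating latent distances (Arias-Castro et al., 2021; Dani et al., 2022). Our concentration bound for path lengths follows Talagrand's (1995) treatment of first-passage percolation. Multiscale alignment of noisy frames appears in Abbe et al. (2018), where the underlying grid is known. The cubic statistic has the form of a classical test of time reversibility (Ramsey and Rothman, 1996). We control the bias by a cluster expansion, a standard device in statistical mechanics.

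## 3 Preliminaries

### 3.1 Problem Formulation

Let $X_1,\dots,X_n$ be independent with density $p$ on a Riemannian manifold $(M,g)$. The graph is unchanged by a global rescaling, so we normalize $\operatorname{vol}(M)=1$. The estimator receives the unweighted union or mutual graph, its type, and the integers $k$ and $d$. It knows nothing else about $M$.

Write $N(u)$ for the neighbors of $u$, $r_u$ for the distance from $u$ to its $k$-th nearest point, and $\omega$ for the volume of the unit ball in $\mathbb R^d$. Put
$$
r(x)=\Big(\frac{k}{\omega np(x)}\Big)^{1/d},\qquad s(x,y)=\frac{\operatorname{dist}(x,y)}{r(x)},
$$
$$
\varepsilon=(k/n)^{1/d},\qquad \mu=\varepsilon\sqrt k,\qquad Q=(\log n)^9,\qquad h=(\log n)^{-1/4}.
$$
We call $s$ the *local distance*. *Local coordinates* at $y$ are normal coordinates divided by $r(y)$. In them, the gradient of $\log p$ at $y$ is $\gamma=r(y)\nabla\log p(y)=O(\varepsilon)$.

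### 3.2 Graph Rulers and Degree Skew

Let $V(s)=\operatorname{vol}(B(0,1)\cap B(se,1))/\omega$, where $e$ is a unit vector.

**Definition 1 (Rulers).** Vertices $u,v$ form a *short link* if $|N(u)\cap N(v)|/k=V(\ell)$ for some $\ell\in[1/2,3/2]$. The link has length $\ell$, and $D$ is the resulting shortest-path distance.

They form a *long link* if $|\{w:D(u,w)\le D(u,v)\}|\le kQ^d$, or if this holds with $u,v$ exchanged. Long links have length $Q$, and $D'$ is the resulting shortest-path distance.

**Definition 2 (Degree Skew).** For a clipping level $K$, let
$$
A(u)=\min\Big\{\frac{|\deg u-k|}{\sqrt k},K\Big\},\qquad Y(a,b)=A(a)^2A(b)-A(a)A(b)^2 .
$$

**Definition 3 (Angular Filter).** Write $\operatorname{avg}_u$ for the uniform average over the unit sphere. Fix $\theta\in(0,1/4)$ and a smooth odd function $\varphi$, vanishing outside $[-1+2\theta,1-2\theta]$, such that the operator
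$$
f\mapsto \big(e\mapsto\operatorname{avg}_u\varphi(u\cdot e)f(u)\big)
$$
fixes linear functions and has $L^2$ norm $1$.

Such a filter exists. The kernel $d\,(u\cdot e)$ gives the orthogonal projection onto linear functions. Cut it off near $u\cdot e=\pm1$ and renormalize so that linear functions stay fixed. The operator remains diagonal on spherical harmonics. Its other eigenvalues are bounded by the $L^1$ change in the kernel, which can be made less than $1$.

### 3.3 Algorithm: Multiscale Skew Averaging

Theorem 5 supplies $K$, a radial profile $\beta$ and a constant $\bar c\ne0$. Fix $\rho=\max\{100/\theta,\|\varphi\|_\infty+1\}$ and put $R_t=\rho^t$. Let $L$ be the least integer with $\varepsilon R_L\ge h$. Set $D_t=D$ if $R_t<Q^2$, and $D_t=D'$ otherwise.

For vertices $a,b,c$, let $m$ minimize $\max\{D_t(a,m),D_t(m,b)\}$, and define
$$
\cos_t(a,b,c)=\frac{D_t(m,c)^2-D_t(m,b)^2-D_t(b,c)^2}{2D_t(m,b)D_t(b,c)},
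$$
$$
w_t(a,b,c)=\frac{\omega}{kR_t^d}\,\beta\Big(\frac{D_t(a,b)}{R_t}\Big)\,\varphi\big(\cos_t(a,b,c)\big).
$$
Among tied minimizers, use the largest value of $\cos_t$. Undefined weights are zero.

**Algorithm 1.**

1. Set $F_0=Y$. For $t=0,\dots,L-1$, compute
$$F_{t+1}(b,c)=\sum_a w_t(a,b,c)F_t(a,b).$$
2. Take the first $\lceil h^{-d-1}\rceil$ vertices as landmarks. Join landmarks $b,c$ when $D'(b,c)\in[3R_L,4R_L]$, and set
$$I(b,c)=\frac{D'(b,c)F_L(b,c)}{\bar c\sqrt k}.$$
3. For a landmark $b$, let $\hat u(b)$ be the sum of $I$ along a path with fewest edges from the first landmark to $b$. Every other vertex copies the value at its $D'$-nearest landmark.
4. Output $\hat p(v)=e^{\hat u(v)}\cdot\frac1n\sum_we^{-\hat u(w)}$.
5. Put $\hat r=(k/(\omega n\hat p))^{1/d}$. Give each long link $uv$ the length $Q(\hat r(u)+\hat r(v))/2$, and output the shortest-path distances $\widehat{\operatorname{dist}}$.

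Every step takes polynomial time.

## 4 Theoretical Analysis

Subsection 4.1 states the assumptions. Subsection 4.2 describes a single neighborhood, and Subsection 4.3 gives the recovery guarantees. Full proofs are in Appendices B and C.

### 4.1 Basic Assumptions

**Assumption 4.** The manifold $M$ is smooth, compact, connected and without boundary, and $d\ge2$. The density $p$ is positive and $C^2$. Neighbors are selected by geodesic distance, or by Euclidean distance in a smooth isometric embedding. The degree satisfies $C_d\log n\le k\le n^{1/(4d)}$, where $C_d$ is a sufficiently large constant depending only on $d$.

In particular, $k^{5/2}\varepsilon\le n^{-1/(4d)}$.

### 4.2 Results on a Single Neighborhood

In this subsection the sample is a Poisson process of intensity $np$, with a deterministic set of marked points added. That set is *sparse* if it has at most $\log n$ points, their local distances are at least $1$, and no ball of local radius $3$ contains three of them. The *flat model* is the Poisson process of intensity $k/\omega$ on $\mathbb R^d$, with law $\mathbb P_0$. Locally it coincides with uniform sampling on a flat torus.

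**Theorem 5 (Response of the Degree Skew).** In the flat model, add points $a,b$ with $b-a=se$ and $|e|=1$. Let $S=\sum(x-b)$, summed over the Poisson points in $B(b,20)$. There is $K$ such that, uniformly in $s\in[3,4]$,
$$
k^{-1/2}\,\mathbb E_0[Y(a,b)S]\to c(s)e\qquad(k\to\infty),
$$
where $c$ is continuous and not identically zero. Hence there is a smooth $\beta\ge0$, supported in $(3,4)$, with
$$
\int_{\mathbb R^d}\beta(|\xi|)\,d\xi=1,\qquad \bar c:=\int_{\mathbb R^d}\beta(|\xi|)c(|\xi|)\,d\xi\ne0 .
$$
These objects depend only on $d$ and the type of graph.

**Proof Sketch.** A vertex of the union graph gains edges from points whose radius exceeds its own. Its excess degree therefore converges to an average of positive parts of Gaussian increments. As $s\uparrow4$, the two degrees share only a small region of randomness, and the response reduces to an explicit integral with a positive integrand. See Appendix C.1.

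**Lemma 6 (Comparison with the Flat Model).** Use local coordinates at any point, and let $10\le R\le100R_L$. Let $\Psi$, with $|\Psi|\le1$, be a function of the subgraph induced on $B(0,R)$ with a sparse marked set. Then
$$
|\mathbb E\Psi-\mathbb E_0\Psi|=O(\mu R^{d+2})\big(\|\Psi\|_{L^2(\mathbb P_0)}+k^{5/2}\varepsilon\big).
$$
For $R=10$, we also have $\mathbb E\Psi=\mathbb E_0\Psi+\gamma\cdot\mathbb E_0[\Psi S]+o(\mu)$, where $S$ is the sum of the Poisson points in $B(0,20)$.

*Proof.* See Appendix B.1.

Reflection symmetry gives $\mathbb E_0Y=0$. Theorem 5 and Lemma 6 therefore yield
$$
\mathbb E\,Y(a,b)=\sqrt k\,c(s)\,\gamma\cdot e+o(\mu).\tag{1}
$$

**Lemma 7 (Accuracy of the Rulers).** Fix $\alpha\in(0,0.1)$, take $C_d$ large in terms of $\alpha$ and $d$, and add any sparse set. With probability $1-O(n^{-10})$, the following hold for all vertices $u,v$ with $s=s(u,v)\le100R_L$.

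(a) $r_u\le2r(u)$. All short links have local length at most $2$, and all long links at most $2Q$.

(b) $D(u,v)\ge(1-\alpha)s$. If $s\ge1$, then also $D(u,v)\le(1+\alpha)s$.

(c) The pair is a long link if $s\le Q-O(\log^5n)$, and is not one if $s\ge Q+O(\log^5n)$. Consequently,
$$D'(u,v)=s\big(1+O(\log^{-4}n+\varepsilon s)\big)+O(Q).$$

Moreover, in any fixed ball of local radius $Q^3$, with probability $1-O(e^{-k^{1/3}})$, part (b) holds with $\alpha=O(k^{-1/(2d+4)})$ and every location is within local distance $\alpha$ of a vertex.

*Proof.* See Appendix B.2.

**Remark 8.** **(i) Why a cubic.** Symmetric functions of the two degrees have no first-order response, by reflection through the midpoint. Differences $f(A(a))-f(A(b))$ have none either. The skew is the simplest remaining polynomial. **(ii) Size of the signal.** The statistic $Y$ fluctuates at order $1$, while its mean is $O(\mu)$. Even a correlation of order $1/k$ between $Y$ and the averaging weights would overwhelm that mean.

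### 4.3 Results on the Whole Graph

We return to a sample of exactly $n$ points.

**Theorem 9 (Density Increments).** Under Assumption 4, there is a sequence $e_n\to0$ such that, uniformly over $b,c\in M$ with $s(b,c)/R_L\in[2.9,4.1]$,
$$
\mathbb P\Big(\Big|I(b,c)-\log\frac{p(c)}{p(b)}\Big|>e_nh\ \Big|\ X_1=b,\ X_2=c\Big)=O(h^{2d+3}).
$$

**Proof Sketch.** The recursion sums over chains whose steps grow geometrically. Because the filter excludes nearly collinear steps, weights three or more levels apart depend on disjoint regions. Write each weight as an ideal weight plus an error. A run of errors connected to $Y$ cancels in the flat model, since the filter is odd. All other errors are independent of $Y$ and only multiply its small mean. Spatial averaging then reduces the noise to $o(\mu)$. See Appendix C.2.

**Theorem 10 (Recovery of Density and Metric).** Under Assumption 4, for either the union or the mutual graph, Algorithm 1 satisfies
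$$
\max_i|\hat p(X_i)-p(X_i)|\to0,\qquad
\max_{i,j}\big|\widehat{\operatorname{dist}}(X_i,X_j)-\operatorname{dist}(X_i,X_j)\big|\to0
$$
in probability.

**Corollary 11 (No Conformal Ambiguity).** Suppose also that $p$ is smooth and not constant. Then the total variation distance between the laws of the undirected graph under $(M,g,p)$ and under $(M,p^{2/d}g,1)$ tends to $1$.

*Proof.* See Appendix C.3 for both statements.

### 4.4 Discussion on the Range of the Result

Logarithmic degree is the order needed for connectivity. In the plane, the union graph is disconnected with high probability when $k\le0.3\log n$ (Balister et al., 2005). The upper bound on $k$ comes from the comparison with the flat model and has not been optimized.

The condition $d\ge2$ enters through averaging. At scale $R$ the noise is about $R^{-d/2}$, and this must fall below $\varepsilon\sqrt k$ before $R$ reaches $1/\varepsilon$. In dimension two, only the factor $\sqrt k$ is left to spare. The guarantee is asymptotic, and we make no claim about performance at practical sample sizes.

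## 5 Conclusion

An unweighted, undirected neighbor graph of logarithmic degree determines both the sampling density and the geometry of an unknown manifold. The information that is absent from the limits of its distances and spectrum is present in the joint fluctuations of its degrees. We leave open the optimal rates for undirected graphs, larger values of $k$, and manifolds with boundary.

# APPENDIX

## A Notation and Standard Tools

Constants $C$ depend only on $d,K,\beta,\varphi,\rho$. They do not depend on the accuracy $\alpha$ of Lemma 7. We choose $\alpha$ small after these constants, and $C_d$ last. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $M,p,\alpha$. They are uniform over locations and levels.

We use two standard results.

- **Mecke formula** (Last and Penrose, 2017). The expected sum of a function over distinct tuples of Poisson points equals the integral, against the product intensity, of its expectation with that tuple added to the process.
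- **Convex distance inequality** (Talagrand, 1995). Let $f$ be a function of independent coordinates. Suppose each $x$ has a set $J(x)$ of at most $m$ coordinates such that $f(y)\le f(x)+a\,|\{i\in J(x):x_i\ne y_i\}|$ for all $y$. Then $\mathbb P(|f-\operatorname{med}f|>ta\sqrt m)\le4e^{-t^2/4}$.

## B Technical Lemmas

### B.1 Proof of Lemma 6

On $B(0,2R)$, the intensity is $(k/\omega)(1+\gamma\cdot x+O(\varepsilon^2R^2))$. Distances are Euclidean up to a factor $1+O(\varepsilon^2R^2)$. Put
$$
v=\frac k\omega\int_{B(0,2R)}(\gamma\cdot x)^2dx=O(\mu^2R^{d+2}).
$$
If $v>1$, the first claim is trivial because $k^{5/2}\varepsilon\ge\mu$. Assume $v\le1$.

Replacing the intensity by $(k/\omega)(1+\gamma\cdot x)$ costs $O(k\varepsilon^2R^{d+2})$ in total variation. By a Chernoff bound, all neighbor radii are at most $2$ in local units, except with probability $O(n^{-10})$.

Now replace the metric by the Euclidean one. This changes the induced graph only if some point $x$ has two points $y,y'$ within distance $3$ with
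$$\big||x-y|-|x-y'|\big|=O(\varepsilon^2R^2).$$
By sparsity, such a triple includes a Poisson point. The Mecke formula bounds the expected number of these triples by $O(k^3\varepsilon^2R^{d+2})$. The total cost so far is $O(\mu R^{d+2}\cdot k^{5/2}\varepsilon)$.

The remaining process has likelihood ratio $\Lambda=\prod_x(1+\gamma\cdot x)$ with respect to $\mathbb P_0$ on the ball. The Poisson exponential formula gives
$$
\mathbb E_0(\Lambda-1)^2=e^v-1,\qquad
\mathbb E_0\Big(\Lambda-1-\sum_x\gamma\cdot x\Big)^2=e^v-1-v .
$$
Both claims follow by Cauchy–Schwarz. ∎

### B.2 Proof of Lemma 7

**Step 1: Short links.** Take a net of $M$ with local spacing $1$. In local coordinates around each net point, use a grid of cubes of side $\zeta$. Call a cube *regular* if its count is within a factor $1\pm\zeta$ of its mean. A cube is irregular with probability at most $2e^{-k\zeta^{d+2}/C}$. A sparse set adds only $O(1)$ points to it.

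Where all nearby cubes are regular, neighbor radii are $1\pm C\zeta$ in local units. For both graph types, $N(u)$ then lies between the sets of points in two balls of radii $1\pm C\zeta$. Hence
$$|N(u)\cap N(v)|/k=V(s(u,v))\pm C\zeta .$$
Since $V'$ is bounded away from zero on $[0.4,1.6]$, short links have relative length error at most $C\zeta$. Every pair with $s\in[0.6,1.4]$ is a short link.

Summing along a path gives the lower bound in (b). For the upper bound, split a geodesic into pieces of local length in $[0.65,1.35]$ and move each division point to a vertex in its cube. Both relative errors are at most $C\zeta+O(\varepsilon s)$.

A small constant $\zeta$ and a union bound prove (b) and the statements in (a) about radii and short links. Taking $\zeta=k^{-1/(2d+4)}$ proves the last assertion of the lemma.

**Step 2: Concentration.** Extend $D$ to locations by using their nearest vertices. Fix locations at local distance $s\le2Q$. Condition on regularity of all cubes within distance $10Q$, with $\zeta$ constant, and compute $D$ from their points. The cubes remain independent.

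An optimal path has $O(Q)$ links, and each link depends on $O(1)$ cubes. The path has $O(1)$ vertices in any ball of radius $10$, since otherwise it could be shortened. Changing $j$ of the relevant cubes to other regular contents therefore affects $O(j)$ links. By Step 1, the affected stretches can be replaced at cost $O(j)$.

The convex distance inequality shows that $D$ is within $O(\sqrt{Q\log n})=O(\log^5n)$ of its median, except with probability $n^{-20}$. The same holds in the flat model, where we call the median $m(s)$. Since $\mu Q^{d+2}\to0$, Lemma 6 shows that the two medians differ by $O(\log^5n)$.

Moving an endpoint by $O(1)$ changes $D$ by $O(1)$, and adding a sparse set changes it by $O(\log n)$. A union bound over net points gives
$$
D(u,v)=m(s(u,v))+O(\log^5n)\qquad\text{whenever }s(u,v)\le2Q.\tag{2}
$$

**Step 3: Long links.** In the flat model, an optimal path to distance $s'$ passes a vertex at distance $s+O(1)$, for each $s\le s'\le2Q$. By (2) and (b),
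$$m(s')-m(s)\ge(s'-s)/2-O(\log^5n).$$
So there is $\Delta=O(\log^5n)$, which we take to be at least $\log^5n$, such that $D(u,v)<D(u,w)$ whenever $s(u,v)\le1.5Q$ and $s(u,w)\ge s(u,v)+\Delta$.

By Chernoff bounds, every ball of local radius $Q-\Delta$ about a vertex contains fewer than $kQ^d$ points, and every such ball of radius $Q+\Delta$ contains more. Thus pairs with $s\le Q-3\Delta$ are long links, and pairs with $s\ge Q+3\Delta$ are not. The estimate for $D'$ follows by subdividing geodesics as in Step 1. ∎

## C Proofs of the Theorems and Corollary

### C.1 Proof of Theorem 5

**Step 1: Gaussian limit.** Let $W$ be white noise with variance measure $dx/\omega$, and put $Z_x=W(B(x,1))$. Then $\operatorname{Cov}(Z_x,Z_y)=V(|x-y|)$.

Balls in a bounded region form a Donsker class (van der Vaart and Wellner, 1996). Their centered counts, divided by $\sqrt k$, therefore converge in the uniform norm to the continuous process given by $W$. The convergence is joint with
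$$S/\sqrt k\Rightarrow S_\infty=\int_{B(b,20)}(x-b)\,dW.$$
Let $Z^k_x$ be the normalized count of $B(x,1)$. The ball $B(x,r_x)$ contains $k+O(1)$ points, so asymptotic equicontinuity gives, uniformly on bounded sets,
$$r_x=1-\frac{Z^k_x}{d\sqrt k}+o_{\mathbb P}(k^{-1/2}).$$

In the union graph, $\deg a-k$ counts the points $x$ with $r_a<|x-a|\le r_x$. Cut the sphere of directions into finitely many small cells. Cut the radial range $1+O(k^{-1/2})$ into intervals of length $\zeta k^{-1/2}$. Each resulting deterministic box has a Poisson count with mean of order $\sqrt k$, so its count is $1+o_{\mathbb P}(1)$ times its mean.

By equicontinuity, the random region lies between two unions of boxes whose volumes differ by an arbitrarily small multiple of $k^{-1/2}$ as the partition is refined. Hence, jointly for $x\in\{a,b\}$ and with $S/\sqrt k$,
$$
\frac{|\deg x-k|}{\sqrt k}\Rightarrow\operatorname{avg}_u(H^x_u)_+,\qquad H_u^x=Z_x-Z_{x+u}.
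$$

In the mutual graph, $k-\deg a$ counts the points with $r_x<|x-a|\le r_a$. The limit has $-W$ in place of $W$, which only changes the sign of the response. We therefore treat the union graph.

The statistic $Y$ is bounded and $S/\sqrt k$ is bounded in $L^2$, so $\mathbb E_0[YS]/\sqrt k$ converges. The argument applies along every convergent sequence of values of $s$, which gives uniformity and continuity. Symmetry about the axis through $a,b$ shows that the limit has the form $c(s)e$.

**Step 2: Interpolation.** By dominated convergence as $K\to\infty$, it suffices to find one $s\in(3,4)$ at which the unclipped response is positive. We have $\operatorname{Cov}(Z_x,e\cdot S_\infty)=e\cdot(x-b)$. By the Cameron–Martin formula, the unclipped response is $J'(0)$, where
$$
J(t)=\mathbb E[A_t^2B_t-A_tB_t^2],
$$
$$
A_t=\operatorname{avg}_u(H_u^a-t\,e\cdot u)_+,\qquad B_t=\operatorname{avg}_v(H_v^b-t\,e\cdot v)_+ .
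$$
The variables $A_t$ and $B_t$ have the same law. Thus $J(t)=\operatorname{Cov}(A_t^2,B_t)-\operatorname{Cov}(A_t,B_t^2)$.

For $s>3$, the cross-covariance is $\operatorname{Cov}(H^a_u,H^b_v)=V(|a+u-b-v|)$. Let $\mathbb E_\tau$ refer to the Gaussian law in which all cross-covariances are multiplied by $\tau$. The Gaussian interpolation identity (see Houdré and Pérez-Abreu, 1995) states that
$$\operatorname{Cov}(f(G),f'(G'))=\int_0^1\sum_{i,j}\operatorname{Cov}(G_i,G'_j)\,\mathbb E_\tau[\partial_if(G)\,\partial_jf'(G')]\,d\tau$$
for jointly Gaussian vectors $G,G'$ and locally Lipschitz functions $f,f'$ with polynomially bounded gradients. Applying it to Riemann sums gives
$$
J(t)=2\int_0^1\operatorname{avg}_{u,v}V(|a+u-b-v|)\,\Phi_{\tau,u,v}(t)\,d\tau,\tag{3}
$$
$$
\Phi_{\tau,u,v}(t)=\mathbb E_\tau\big[(A_t-B_t)\mathbf 1\{H^a_u>t\,e\cdot u\}\mathbf 1\{H^b_v>t\,e\cdot v\}\big].
$$

For $s<4$, the weight in (3) is nonnegative and has positive integral. As $s\uparrow4$, its support shrinks to $(u,v)=(e,-e)$, and all cross-covariances tend to zero.

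Expanding $A_t-B_t$ expresses $\Phi$ as an average of three-dimensional Gaussian integrals. The derivative of each is a combination of an orthant probability and two conditional expectations. These are bounded and continuous in the covariance, because $(H^a_u,H^b_v)$ stays nondegenerate. Hence $\Phi'_{\tau,u,v}(0)$ converges, uniformly on the support, to the derivative at $0$ of
$$
\Phi(t)=f(t)q(-t)-q(t)f(-t),
$$
where $q(t)=\mathbb P(H_e^a>t)$ and $f(t)=\mathbb E[A_t\mathbf 1\{H^a_e>t\}]$.

**Step 3: Positivity.** Each $H^a_w$ has variance $\varsigma^2=2-2V(1)$. Write its correlation with $H^a_e$ as
$$
\sin\vartheta_w=\frac{1-2V(1)+V(|w-e|)}{2-2V(1)} .
$$
The lens $B(0,1)\cap B(e,1)$ is a proper part of a half-ball. So $V(1)<1/2$, and $\vartheta_w\in(0,\pi/2]$. The bivariate Gaussian formulas give
$$
q(0)=\frac12,\qquad q'(0)=-\frac1{\varsigma\sqrt{2\pi}},\qquad f(0)=\frac{\varsigma}{2\sqrt{2\pi}}\operatorname{avg}_w(1+\sin\vartheta_w),
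$$
$$
f'(0)=-\frac1{2\pi}\operatorname{avg}_w\cos\vartheta_w-\operatorname{avg}_w(e\cdot w)\Big(\frac14+\frac{\vartheta_w}{2\pi}\Big).
$$
Therefore
$$
\Phi'(0)=\frac1{2\pi}\operatorname{avg}_w\big[1+\sin\vartheta_w-\cos\vartheta_w-(e\cdot w)\vartheta_w\big].
$$
The function $1+\sin\vartheta-\cos\vartheta-\vartheta$ vanishes at $0$ and is strictly increasing on $[0,\pi/2]$. Since $e\cdot w\le1$, the integrand is positive. By (3), $J'(0)>0$ for all $s<4$ close enough to $4$.

Fix such an $s$, then a large $K$, and then a profile $\beta$ supported near $s$. ∎

### C.2 Proof of Theorem 9

We first use a Poisson sample with $b,c$ added, in local coordinates at $b$. Put $\sigma(x)=\frac{r(x)}{r(b)}g(x)^{-1/2}$, where $g(x)$ is the metric tensor in normal coordinates. On $B(b,100R_L)$, we have $\sigma=I+O(h)$, and $\sigma$ has Lipschitz constant $O(\varepsilon)$. Extend it to $\mathbb R^d$ with these bounds. On the ball, the intensity and local distance satisfy
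$$
\lambda(x)=\frac{k}{\omega\det\sigma(x)},\qquad s(x,y)=|\sigma(y)^{-1}(y-x)|\,\big(1+O(\varepsilon|x-y|)\big).
$$

A *level-$t$ pair* $(y_t,y_{t+1})$ is one for which
$$\xi_t=\sigma(y_{t+1})^{-1}(y_{t+1}-y_t)/R_t$$
has norm in $[2,5]$. We parametrize it by $(y_{t+1},\xi_t)$ and write $e_t=\xi_t/|\xi_t|$. A triple $(y_t,y_{t+1},y_{t+2})$ is *admissible* if it consists of pairs at levels $t$ and $t+1$ with $|e_t\cdot e_{t+1}|\le1-\theta$. A chain of admissible triples is a sparse set.

**Step 1: Ideal weights.** Define
$$
\bar w_t=\frac{\beta(|\xi_t|)\varphi(e_t\cdot e_{t+1})}{R_t^d\det\sigma(y_{t+1})},\qquad
(P_tf)(y_{t+1},y_{t+2})=\int\bar w_t\,f(y_t,y_{t+1})\,dy_t .
$$
Use the norm $\|f\|_2^2=\iint|f(y,\xi)|^2\beta(|\xi|)\,d\xi\,dy$. For fixed $\xi$, the map $z\mapsto z-R_{t+1}\sigma(z)\xi$ is injective with Jacobian $1+O(\varepsilon R_{t+1})$. Definition 3 then gives $\|P_t\|_{2\to2}\le1+O(\varepsilon R_{t+1})$, so all products of these operators have norm at most $2$.

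By Cauchy–Schwarz, $\|P_{t-1}P_{t-2}f\|_\infty\le CR_t^{-d/2}\|f\|_2$. Consequently,
$$
\|P_{t-1}\cdots P_jf\|_\infty\le CR_t^{-d/2}\|f\|_2\quad(j\le t-2),\qquad
\|P_{t-1}\cdots P_j\|_{\infty\to\infty}\le C.\tag{4}
$$
The second bound holds because each output uses $f$ only on a ball of radius $CR_t$. Also, $P_{t-1}\cdots P_0$ maps $c(|\xi_0|)\,\gamma\cdot e_0$ exactly to $\bar c\,\gamma\cdot e_t$.

**Step 2: Accuracy and locality of the true weights.** Put $\zeta_t=\alpha$ if $R_t<Q^2$, and $\zeta_t=\log^{-2}n$ otherwise. The *level-$t$ cubes* form a grid of side $\zeta_tR_t$ in the chart. Call a configuration *good* if it satisfies Lemma 7(a)–(c) and every level-$t$ cube has a count within a factor $1\pm\zeta_t$ of its mean. With any sparse set added, this has probability $1-O(n^{-10})$.

Suppose a ruler has relative error $\alpha'$. The minimizer $m$ is then within $C\sqrt{\alpha'}R_t$ of the true midpoint. Every optimal path used in $w_t$ stays within the same distance of its segment. Since $\beta$ and $\varphi$ are Lipschitz, a good configuration satisfies, for every level-$(t+1)$ pair,
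$$
|\lambda(y_t)w_t-\bar w_t|\le\eta_tR_t^{-d},\qquad
\eta_t=\begin{cases}\eta:=C\sqrt\alpha,&R_t<Q^2,\\ O(\log^{-2}n+\sqrt{\varepsilon R_t}),&R_t\ge Q^2.\end{cases}\tag{5}
$$
For small $\alpha$, both weights vanish unless $|\xi_t|\in[2.9,4.1]$ and $|e_t\cdot e_{t+1}|\le1-1.5\theta$.

Let $U_t$ be the $(R_{t-2}+10)$-neighborhood of
$$
[y_t,y_{t+1}]\ \cup\ \operatorname{conv}\Big\{\frac{y_t+y_{t+1}}2,\ y_{t+1},\ y_{t+2}\Big\}.
$$
For small $\alpha$, this region contains all the relevant optimal paths and all points that determine their links. Two good configurations that agree on $U_t$ therefore give the same $w_t$.

For an admissible triple, let $\tilde w_t$ be this common value if the points in $U_t$ extend to a good configuration, and $\bar w_t/\lambda(y_t)$ otherwise. For other triples, put $\tilde w_t=0$. Define $\tilde Y$ in the same way from $U_{-1}=B(y_1,20)$, with default value $0$. Let $\tilde F_t$ be the result of the recursion with these inputs. It equals $F_t$ on good configurations.

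The error $\delta_t=\lambda(y_t)\tilde w_t-\bar w_t$ depends only on the points in $U_t$ and always obeys the bound in (5). Put $\bar\eta_t=\sup R_t^d\,\mathbb E|\delta_t|$. There are $O(\log\log n)$ levels with $R_t<Q^2$. At these levels, the last assertion of Lemma 7 gives $\bar\eta_t=O(k^{-1/(4d+8)})$. Using (5) at the other levels, we obtain
$$
\sum_{t<L}\bar\eta_t=o(1).\tag{6}
$$

Along an admissible chain,
$$
U_j\cap U_t=\varnothing\qquad\text{for }-1\le j\le t-3.\tag{7}
$$
Indeed, $U_j\subset B(y_{t-1},30R_{t-2})$. By the angle condition at $y_t$, the point $y_{t-1}$ is at least $\theta R_{t-1}\ge100R_{t-2}$ from the segment in $U_t$. By the angle condition at $y_{t+1}$, it is at least $\theta R_t/2-6R_{t-1}\ge44R_{t-1}$ from the triangle. This proves (7).

**Step 3: The mean.** We claim that, for every level-$t$ pair added to the process, with $1\le t\le L$,
$$
\mathbb E\tilde F_t=\sqrt k\,\bar c\,\gamma\cdot e_t+o(\mu)+O(\rho^{-2t}).\tag{8}
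$$
We may take $\gamma$ at $b$, since it varies by $o(\varepsilon)$ over the chart. By the Mecke formula,
$$
\mathbb E\tilde F_t=\int\mathbb E\Big[\tilde Y(y_0,y_1)\prod_{i<t}(\bar w_i+\delta_i)\Big]dy_0\cdots dy_{t-1}.
$$
Expand the product, and give $\tilde Y$ the index $-1$. In each term, split the indices of the random factors into *clusters*: maximal runs whose consecutive differences are at most $2$. By (7), different clusters are independent, and none depends on the added points belonging to another. Each term is thus a composition of one averaged kernel per cluster, separated by products of the $P_i$.

*Clusters that do not contain $-1$.* A cluster with $q$ errors starting at $i$ has $\infty\to\infty$ norm at most $C\bar\eta_i(C\eta)^{q-1}$. There are at most $2^{q-1}$ such clusters. For small $\eta$, the total norm of the clusters starting at $i$ is at most $C\bar\eta_i$.

By (4) and (6), the sum over all nonempty collections of these clusters has norm at most
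$$C\Big(\exp\Big(C\sum_i\bar\eta_i\Big)-1\Big)=o(1).$$
Including the empty collection gives norm at most $C$.

*The initial cluster is $\{-1\}$.* By (1), Step 1 and the preceding bound, these terms sum to $\sqrt k\,\bar c\,\gamma\cdot e_t+o(\mu)$.

*The initial cluster ends at $t-1$.* It then contains $q\ge t/2$ errors. For small $\eta$, these terms total at most $C\sum_{q\ge t/2}(C\eta)^q\le C\rho^{-2t}$.

*The initial cluster has $q\ge1$ errors and ends at $j\le t-2$.* Here $j+1\le2q$, and the next factor is $\bar w_{j+1}$. Consider the integral of the factors up to $\bar w_{j+1}$ over $y_0,\dots,y_{j+1}$.

Pass to local coordinates at $y_{j+2}$, and put $R=40R_{j+1}$. Replace $\lambda$ and the ideal weights by their flat versions, for which $\sigma=I$. This changes the factor at level $i$ by $O(\varepsilon R)R_i^{-d}$. Compute $Y$ and the true weights in the subgraph induced on $B(0,R)$, and clip each error at $\pm2\eta R_i^{-d}$. On a good configuration, neither operation changes anything. By the support statement after (5), we may also integrate over the chains that are admissible for $\sigma=I$.

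The product of the random factors is now a bounded function of the induced graph. Under $\mathbb P_0$, the reflection
$$(y_0,\dots,y_{j+1})\mapsto(-y_0,\dots,-y_{j+1})$$
preserves its expectation and all ideal factors up to level $j$. It reverses the sign of $\bar w_{j+1}$, because $\varphi$ is odd. The flat integral is therefore zero.

Lemma 6 bounds the true integral by $O(\mu)(C\eta\rho^{2d+4})^q$. For a fixed cluster the integral is $o(\mu)$: its errors tend to zero in $L^2(\mathbb P_0)$ by Lemma 7, and $\varepsilon=o(\mu)$. There are at most $2^q$ clusters with $q$ errors. For small $\eta$, dominated convergence shows that their sum is $o(\mu)$. The later factors multiply this by at most $C$. This proves (8).

Finally, $\int\lambda|\tilde w_i|\,dy_i\le\rho$. The Mecke formula therefore also gives
$$
\mathbb E\big[|\tilde F_t|\mathbf 1\{\text{not good}\}\big]=O(\rho^tn^{-10})=O(n^{-9}).\tag{9}
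$$

**Step 4: Fluctuations.** We rewrite the sums as integrals. Divide each level-$t$ cube into as many equal slabs as it has points, and match slabs to points uniformly at random. Let $T_tx$ be the point matched to the slab containing $x$. Let $\nu_t(x)$ be the count of its cube divided by the mean count. At levels $L$ and $L+1$, use the fixed points $b,c$ and put $\nu=1$.

On good configurations, the field
$$\hat F_t(x,y)=\nu_t(x)\nu_{t+1}(y)F_t(T_tx,T_{t+1}y)$$
satisfies
$$
\hat F_{t+1}(y,z)=\int\nu_{t+2}(z)\,\lambda_t(x)\,w_t(T_tx,T_{t+1}y,T_{t+2}z)\,\hat F_t(x,y)\,dx,
$$
where $\lambda_t(x)$ is the average of $\lambda$ over the cube of $x$. By (5), this kernel differs from $\bar w_t$ by at most $C\eta_tR_t^{-d}$. It is supported on admissible triples with $|\xi_t|\in[2.5,4.5]$.

Localize the kernel to $B(z,10R_{t+1})$ as in Step 2, with default value $\bar w_t$. Localize $\hat F_0$ as well. The recursion now defines $\hat F_t$ on every configuration, and $\hat F_t(x,y)$ depends only on the randomness within $20R_t$ of $y$.

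Consider only the pairs that contribute to $\hat F_L(b,c)$. Their dependence regions contain $b$ or $c$ only when that point belongs to the pair. By the Mecke formula and (9), $\mathbb E\hat F_t$ is, up to $O(n^{-9})$, an average of the means in (8) over two cubes. In particular, $\mathbb E\hat F_t=O(\mu+\rho^{-t})$.

Fix $q=8d+12$, and let $a_t$ be the supremum of $\|\hat F_t\|_{L^q(\mathbb P)}$ over these pairs. Put $G_0=\hat F_0$ and $G_{j+1}=\hat F_{j+1}-P_j\hat F_j$. Then
$$
\hat F_t=\sum_{j\le t}P_{t-1}\cdots P_jG_j,\qquad \|G_0\|_{L^q}\le C,\qquad\|G_{j+1}\|_{L^q}\le C\eta_ja_j .
$$

For $j\le t-2$, (4) shows that the $j$-th term integrates $G_j$ against a deterministic function $\psi$ with $\|\psi\|_2\le CR_t^{-d/2}$. Split this integral over cubes of side $50R_j$. They fall into $2^d$ classes, and the contributions within each class are independent. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities bound the $L^q$ norm of the centered term by
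$$
CR_j^{d/2}\|\psi\|_2\sup\|G_j\|_{L^q}\le C\rho^{j-t}\sup\|G_j\|_{L^q}.
$$
Here we used $d\ge2$. For $j\ge t-1$ the last bound is immediate. Hence
$$
\|\hat F_t-\mathbb E\hat F_t\|_{L^q}\le C\rho^{-t}+C\sum_{j<t}\rho^{j-t}\eta_ja_j .\tag{10}
$$

Let $\Gamma_t=\prod_{j<t}(1+C\eta_j)$, so that $\sum_{j<t}C\eta_j\Gamma_j=\Gamma_t-1$. Add the bound on the mean to (10). When $C\eta\le1/2$, induction gives $a_t=O(\mu+\Gamma_t\rho^{-t})$.

For small $\eta$, (5) gives $\Gamma_L=O((\log n)^{1/10})$ and $\sum_j\rho^{j-L}\eta_j=O(\sqrt h)$. Substituting into (10), and using $k\ge\log n$,
$$
\|\hat F_L-\mathbb E\hat F_L\|_{L^q}=O\big((\log n)^{1/10}\varepsilon/h+\mu\sqrt h\big)=O(\mu\sqrt h).
$$
By Markov's inequality, the deviation exceeds $\mu h^{1/4}$ with probability $O(h^{2d+3})$. Since $\rho^{-2L}=o(\mu)$, (8) shows that, outside this event and on good configurations,
$$F_L(b,c)=\sqrt k\,\bar c\,\gamma\cdot e_L+o(\mu).$$
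Finally, $D'(b,c)=(1+o(1))|c-b|=O(h/\varepsilon)$, and $\log p(c)-\log p(b)=\gamma\cdot(c-b)+O(h^2)$. This proves the Poisson version of the theorem.

**Step 5: Fixed sample size.** The variable $\hat F_L$ depends on a region of probability mass $\pi=o(1)$. On that region, the law of $n-2$ independent points has density
$$
\frac{\mathbb P(\operatorname{Poi}(n(1-\pi))=n-2-j)}{\mathbb P(\operatorname{Poi}(n)=n-2)}\le C
$$
with respect to the Poisson law, where $j$ is the number of points in the region. The deviation bound therefore transfers. Conditioning on the total count multiplies the probability of a bad configuration by $O(\sqrt n)$, which leaves it negligible. ∎

### C.3 Proof of Theorem 10 and Corollary 11

As in Step 5, Lemma 7(a)–(c) holds for the fixed-size sample with probability tending to one. There are $O(h^{-2d-2})$ pairs of landmarks. By Theorem 9 and a union bound, with probability $1-O(h)$ every joined pair satisfies
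$$I(b,c)=\log p(c)-\log p(b)+o(h).$$

With probability tending to one, the landmarks form an $o(h)$-net of $M$. Any two are then connected by $O(1/h)$ landmark edges. To see this, follow a geodesic in steps of local length $3.5R_L$. Close the last, shorter gap with two such steps through the apex of an isosceles triangle. Then move each intermediate point to a nearby landmark.

Summing the increments gives total error $O(1/h)\cdot o(h)=o(1)$ at every landmark. Passing to the nearest landmark adds $O(h)$. Thus
$$\max_i\big|\hat u(X_i)-\log p(X_i)+\log p(X_1)\big|\to0 .$$
The law of large numbers gives $\frac1n\sum_i1/p(X_i)\to\operatorname{vol}(M)=1$. This proves the claim for $\hat p$, and shows that $\hat r/r\to1$ uniformly.

By Lemma 7(c), the length assigned to each long link is at least $1-o(1)$ times its geodesic length. Conversely, cut a geodesic into pieces of local length $(1-o(1))Q$, short enough that vertices next to consecutive division points form long links. The leftover piece costs $O(Q\varepsilon)=o(1)$. These two bounds prove the claim for $\widehat{\operatorname{dist}}$.

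For Corollary 11, the metric $p^{2/d}g$ has volume one, so Theorem 10 applies to both models. The statistic $\max_i\hat p(X_i)/\min_i\hat p(X_i)$ converges in probability to $\max p/\min p>1$ under the first model and to $1$ under the second. Thresholding it gives a test whose two error probabilities tend to zero. ∎
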